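\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title{Synaptic Identification from Spike Counts\\ in Windows of Arbitrary Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks whether the synapse between two neurons of a Galves-Löcherbach network can be recovered when no spike time is recorded. The data are the numbers of spikes that the two neurons emit in a window of fixed width $\Delta$. All other neurons are hidden.

We show that it can, for every $\Delta>0$, provided that one spike does not saturate the rate function of its target. The joint law of the two counts decides whether the neurons are connected. For a one-way connection it also gives the direction, the sign and the exact synaptic impact. Two consecutive windows determine both synapses of an arbitrary pair.

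We also determine the cost of discarding spike times. A synapse of relative strength $\tau$ is revealed by counts of order $1/\tau$, and four hidden neurons can conceal it exactly at all counts below $c/\tau$. As a result, the minimax number of single-window trials needed for classification is $\exp\{\Theta(\tau^{-1}\log\tau^{-1})\}$.
\end{abstract}

\section{Introduction}

Two neurons may fire in a correlated way because one is pre-synaptic to the other, or because of neurons that are not recorded. In the continuous-time Galves-Löcherbach model \cite{GL,HL}, De Santis, Galves, Nappo and Piccioni \cite{DGNP} separated these explanations using only the two spike trains. De Santis \cite{DS} replaced their fixed grid by spike-triggered windows, and the recent paper \cite{DGNPP} treats leakage and delayed inhibition.

All three procedures look for a spike of the target $i$, then one of the source $j$, then another of $i$, in such quick succession that no hidden input is likely to intervene. In the model considered here, the guarantees require a window $\Delta$ proportional to the synaptic impact. The Macro-Micro strategy of \cite{DS} uses wider windows and extrapolates heuristically to $\Delta\to0^+$. This suggests a question that, to our knowledge, has not been considered. \emph{Is the microscopic limit already determined by what is counted in a macroscopic window?} We study its strictest form, in which the width is fixed and only the two spike counts are retained, so that even the order of the spikes is lost. These are the data from which spike-count correlations are computed in experiments \cite{CK}.

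We give two answers. First, the counts identify the synapse at every width (Theorem~\ref{thm:id}). Because of the reset, a hidden spike affects at most one spike of each recorded neuron. The whole hidden network therefore changes the probability of a pair of counts by a bounded factor, however large the counts are, whereas a direct synapse acts at every alternation of the two neurons. Large counts thus replace small windows.

Second, we find how large the counts must be. Let $\tau$ be the minimal synaptic impact divided by the maximal rate. A cross-ratio of four cells of the count histogram, taken at counts of order $1/\tau$, classifies the connection (Theorem~\ref{thm:up}). Conversely, there are two six-neuron networks, one with the synapse and one without, whose count laws agree exactly up to $c/\tau$ (Theorem~\ref{thm:low}). Together these results give the logarithm of the minimax number of trials up to a constant factor.

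Related ideas appear in other models. Qiao et al.\ \cite{Qiao} identify causal directions within a time bin in a structural Hawkes model without hidden nodes. Jin and Huang \cite{JH} treat latent Hawkes components through rank conditions on lagged counts. The principle that extreme values reveal causal structure is used for heavy-tailed linear models in \cite{GMPE}. Our lower bound exploits trial-to-trial covariation of excitability, a confounder described by Brody \cite{Brody}, and belongs to the family of matching-mixture arguments (see \cite{WY}).

Section~\ref{sec:model} recalls the model and Section~\ref{sec:scheme} defines the observables. Section~\ref{sec:bounds} bounds the influence of the hidden network. Section~\ref{sec:id} proves identifiability, Section~\ref{sec:class} analyzes the classifier, and Section~\ref{sec:low} proves the lower bound. Section~\ref{sec:concl} lists what remains open.

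\section{The Continuous-Time Model}\label{sec:model}

Let $I$ be a finite set of neurons. Neuron $k$ has a potential $u_k(t)$ and a spike counting measure $N^k$ with intensity $\phi_k(u_k(t-))$. When $k$ fires, $u_k$ is reset to $0$ and every other potential $u_l$ increases by $w^{k\to l}\in\mathbb R$. Potentials are constant between spikes. We write $\mathcal V^l=\{k\ne l:w^{k\to l}\neq0\}$. The initial vector $\mathbf u(0)$ has an arbitrary unknown law, which may be the stationary one. We adopt the hypotheses of \cite{DGNP,DS}.

\begin{assumption}\label{A1}
For every $l\in I$, the function $\phi_l$ is non-decreasing with values in $[\alpha,\beta]$, where $0<\alpha<\beta<\infty$. Moreover $|\mathcal V^l|\le d$, and $|\phi_l(w^{k\to l})-\phi_l(0)|\ge\delta>0$ for all $k\in\mathcal V^l$.
\end{assumption}

Put $\tau=\delta/\beta$, which we take to be less than $1$, and $\rho=\beta/\alpha$. Fix two recorded neurons $i\ne j$, let $\mu_i=\phi_i(0)$ and $\mu_j=\phi_j(0)$, and define the \emph{relative responses}
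\[
a_k=\frac{\phi_i(k\,w^{j\to i})}{\mu_i},\qquad b_k=\frac{\phi_j(k\,w^{i\to j})}{\mu_j},\qquad k=0,1,2,\dots
\]
These sequences are monotone, and we denote their limits by $a_\infty$ and $b_\infty$. The microscopic gain targeted in \cite{DS} is $(\phi_i(w^{j\to i})-\phi_i(0))/\delta=\mu_i(a_1-1)/\delta$.

The next hypothesis is used only in Theorem~\ref{thm:id}.

\begin{assumption}[No saturation by one spike]\label{A2}
If $w^{j\to i}\ne0$ then $a_1\neq a_\infty$. If $w^{i\to j}\ne0$ then $b_1\ne b_\infty$.
\end{assumption}

It holds whenever $\phi_i$ and $\phi_j$ are strictly increasing, and also for the piecewise linear function and the weights simulated in \cite{DS}. Under both assumptions,
\begin{equation}\label{signs}
\log a_1,\quad \log a_\infty,\quad \log(a_\infty/a_1)\quad\text{all have the sign of }w^{j\to i},
\end{equation}
where signs take values in $\{-1,0,1\}$. The same holds for $b$ and $w^{i\to j}$.

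\section{Count-Based Sampling Scheme}\label{sec:scheme}

Fix any $\Delta>0$. The law of the counts in one window and its \emph{cross-ratio} are
\[
P(n,m)=\PP\big(N^i(0,\Delta]=n,\ N^j(0,\Delta]=m\big),\qquad
R(n,m)=\frac{P(n,m)\,P(0,0)}{P(n,0)\,P(0,m)}.
\]
We measure the growth of $R$ near the two axes by the \emph{burst indices}
\[
X=\lim_{m\to\infty}\limsup_{n\to\infty}R(n,m)^{1/m},\qquad
Y=\lim_{n\to\infty}\limsup_{m\to\infty}R(n,m)^{1/n}.
\]
If the following window is also counted, we define the \emph{silence index} $a_*$ by
\[
e^{-a_*\mu_i\Delta}=\limsup_{m\to\infty}\PP\big(N^i(\Delta,2\Delta]=0\ \big|\ N^i(0,\Delta]=0,\ N^j(0,\Delta]=m\big),
\]
and $b_*$ by exchanging $i$ and $j$. The next section shows that these quantities are well defined and that $P$ determines $\mu_i$ and $\mu_j$.

\section{Probabilistic Bounds for Large Counts}\label{sec:bounds}

Consider a word with $n$ letters $i$ and $m$ letters $j$. Give each letter $i$ the factor $a_k$, where $k\ge0$ is the length of the run of $j$'s immediately before it. Give each letter $j$ the factor $b_k$ in the same way. Let $W$ be the product of all the factors, and let $Z(n,m)$ be its mean over a uniformly chosen word. Note that $Z(n,0)=Z(0,m)=1$. Set
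\[
\pi(n,m)=e^{-(\mu_i+\mu_j)\Delta}\frac{(\mu_i\Delta)^n(\mu_j\Delta)^m}{n!\,m!}\,Z(n,m),\qquad
\Lambda=2\log\rho+2\beta\Delta(1+d\rho^2).
\]

\begin{lemma}[Bounded Influence of the Hidden Network]\label{lem:dist}
Under Assumption~\ref{A1}, for every initial law and all $n,m\ge0$,
\[
e^{-\Lambda}\pi(n,m)\le P(n,m)\le e^{\Lambda}\pi(n,m).
\]
\end{lemma}

\begin{proof}
Let $\QQ$ govern the network in which $\phi_i$ and $\phi_j$ are replaced by the constants $\mu_i$ and $\mu_j$. We construct it from independent ingredients: the vector $\mathbf u(0)$, two Poisson processes $N^i$ and $N^j$, and for each other neuron a Poisson process of rate $\beta$ of candidate spikes, which are then thinned. Let $H$ be the number of candidates of $(\mathcal V^i\cup\mathcal V^j)\setminus\{i,j\}$ in $(0,\Delta]$. It is Poisson with mean at most $2d\beta\Delta$, and $(\mathbf u(0),H)$ is independent of $(N^i,N^j)$.

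By the change-of-intensity formula \cite[Ch.~VI]{Bremaud}, the original network on $(0,\Delta]$ is obtained by weighting $\QQ$ with the density
\[
\mathcal L=\prod_{k\in\{i,j\}}\Bigg[\exp\Big(-\int_0^\Delta\big(\phi_k(u_k(t))-\mu_k\big)dt\Big)\prod_{t\le\Delta:\,N^k(\{t\})=1}\frac{\phi_k(u_k(t-))}{\mu_k}\Bigg].
\]
Compare $\mathcal L$ with the weight $W$ of the word formed by the spikes of $i$ and $j$. By the reset, a spike of $i$ has the same factor in both, unless it is the first spike of $i$ or a hidden input has reached $i$ since its previous spike. There are at most $H+1$ such exceptions, and at most $H+1$ for $j$. For each exception the ratio of the two factors lies in $[\rho^{-1},\rho]$. Hence
\[
|\log(\mathcal L/W)|\le 2(H+1)\log\rho+2\beta\Delta .
\]
Under $\QQ$, given the counts, the word is uniform and independent of $H$. The claim follows from $\EE_\QQ\,\rho^{2H}\le e^{2d\beta\Delta\rho^2}$ and $\EE_\QQ\,\rho^{-2H}\ge e^{-2d\beta\Delta}$.
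\end{proof}

If we realize $\PP$ as $\mathcal L\cdot\QQ$, the same proof gives, for any event $E$ determined by $(\mathbf u(0),H)$,
\begin{equation}\label{tight}
\PP\big(E\mid N^i(0,\Delta]=n,\ N^j(0,\Delta]=m\big)\le e^{2\Lambda}\,\EE_\QQ[\rho^{2H}\one_E].
\end{equation}

\begin{lemma}[Values of the Indices]\label{lem:ind}
Under Assumption~\ref{A1}:
\begin{enumerate}
\item $\mu_i\Delta=\lim_n\,(n!\,P(n,0))^{1/n}$, and likewise for $\mu_j$;
\item $X=a_1b_\infty$ and $Y=a_\infty b_1$;
\item if $w^{j\to i}\neq0$ then $a_*=a_\infty$, and if $w^{i\to j}\ne0$ then $b_*=b_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is immediate from Lemma~\ref{lem:dist}, which also gives $|\log R-\log Z|\le4\Lambda$.

Fix $m$ and let $n\to\infty$. The $m$ letters $j$ of a uniform word divide the letters $i$ into $m+1$ blocks, whose lengths all tend to infinity in probability. Thus $W\to(a_1b_\infty)^m$ in probability. Since $W\le\rho^{2m}$, we get $Z(n,m)\to(a_1b_\infty)^m$. Taking $m$-th roots and letting $m\to\infty$ removes the factor $e^{\pm4\Lambda}$. This gives $X$, and $Y$ is symmetric.

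For the third claim suppose $w^{j\to i}>0$; the inhibitory case is analogous. On the conditioning event in the definition of $a_*$,
\[
u_i(\Delta)\ge u_i(0)+m\,w^{j\to i}-H\max_k|w^{k\to i}|.
\]
By \eqref{tight}, the conditional laws of $(u_i(0),H)$ are tight as $m$ varies. Given the past, the number of inputs to $i$ in $(\Delta,2\Delta]$ is dominated by a Poisson variable of mean $d\beta\Delta$. Hence, for any $\varepsilon>0$, with conditional probability tending to one the intensity of $i$ stays in $[\mu_ia_\infty-\varepsilon,\mu_ia_\infty]$ from time $\Delta$ until its next spike or until $2\Delta$. By comparison with Poisson processes of these two rates, the probability of silence tends to $e^{-\mu_ia_\infty\Delta}$.
\end{proof}

When $w^{j\to i}=0$, the index $a_*$ depends on the hidden network and need not equal $1$. It therefore cannot serve as a test on its own.

\section{Topology Identification at Every Scale}\label{sec:id}

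\subsection{The Identification Theorem}

We call the pair \emph{connected} if at least one of $w^{j\to i}$ and $w^{i\to j}$ is nonzero, and \emph{reciprocal} if both are.

\begin{theorem}[Identification from Counts]\label{thm:id}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\Delta>0$ be arbitrary.
\begin{enumerate}
\item \textbf{Connection.} The pair is connected if and only if $(X,Y)\neq(1,1)$.
\item \textbf{Direction.} Suppose the pair is connected and not reciprocal. Then either $|\log X|<|\log Y|$, the synapse is $j\to i$ and $a_1=X$; or $|\log X|>|\log Y|$, the synapse is $i\to j$ and $b_1=Y$.
\item \textbf{Reciprocity.} A connected pair is reciprocal if and only if $Y\ne a_*$ and $X\ne b_*$. In that case $a_1=X/b_*$ and $b_1=Y/a_*$.
\end{enumerate}
Consequently, the law of the counts in two consecutive windows determines both impacts
\[
\phi_i(w^{j\to i})-\phi_i(0)\qquad\text{and}\qquad\phi_j(w^{i\to j})-\phi_j(0),
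\]
without knowledge of $\alpha,\beta,\delta,d$, the rate functions or the initial law. One window suffices if the pair is known not to be reciprocal, or if the levels $\phi_i(\pm\infty)$ and $\phi_j(\pm\infty)$ are known.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:ind} and \eqref{signs} throughout. Observe that
\begin{equation}\label{ratio}
\frac YX=\frac{a_\infty/a_1}{b_\infty/b_1}.
\end{equation}

\noindent\textbf{Connection.} An unconnected pair has $X=Y=1$. Conversely, if $X=Y$, then \eqref{ratio} shows that the two weights have the same sign. If moreover $a_1b_\infty=1$, this sign is $0$.

\medskip\noindent\textbf{Direction.} If the only synapse is $j\to i$, then $(X,Y)=(a_1,a_\infty)$ and $|\log a_1|<|\log a_\infty|$. If it is $i\to j$, then $(X,Y)=(b_\infty,b_1)$ and the inequality is reversed.

\medskip\noindent\textbf{Reciprocity.} If the only synapse is $j\to i$, then $Y=a_\infty=a_*$. If it is $i\to j$, then $X=b_\infty=b_*$. If both are present, then $Y=a_*b_1$ and $X=a_1b_*$, with $a_1\neq1$ and $b_1\ne1$.

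\medskip\noindent\textbf{Known levels.} Take two networks with the same $P$ and the same levels. They share $\mu_i,\mu_j,X,Y$. In both, $b_\infty$ is the same non-decreasing function of the sign of $w^{i\to j}$. Suppose the sign of $w^{j\to i}$ is strictly larger in the first network. Then $a_1$ is strictly larger there, so $b_\infty=X/a_1$ is strictly smaller, and so is the sign of $w^{i\to j}$. By \eqref{ratio}, $Y/X$ is strictly larger in the first network, a contradiction. By symmetry, both signs agree in the two networks. Hence $a_\infty$ and $b_\infty$ agree, and so do $a_1=X/b_\infty$ and $b_1=Y/a_\infty$.
\end{proof}

\subsection{Comparison with Previous Identification Results}

\paragraph{1. Window Width.} The guarantee of \cite{DGNP} holds for $\Delta\le\tau/(34\rho^3d\beta)$, and that of \cite{DS} is stated for $\Delta<\tau/((6d+1)\beta)$. The excitatory test of \cite{DGNPP} also needs $\Delta=O(\tau)$. Theorem~\ref{thm:id} places no restriction on $\Delta$, and its proof uses none of those estimates.

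\paragraph{2. Temporal Information.} Those procedures infer direction from the order of the spikes. Here direction is read from the asymmetry of a single bivariate distribution.

\paragraph{3. Amount of Data.} With fine timing, a recording time of order $\tau^{-4}$ is sufficient \cite{DGNP}. The next two sections show that single-window counts are far more expensive, whatever the classifier.

\section{Consistency of the Count Classifier}\label{sec:class}

In this section we suppose that $w^{j\to i}w^{i\to j}\ge0$, and we estimate $S=\operatorname{sign}(w^{j\to i}+w^{i\to j})$. When $w^{i\to j}=0$, this is the classification of $j\to i$ as excitatory, null or inhibitory.

We observe $K$ windows of width $\Delta$. They may come from independent trials. They may also be disjoint windows of one recording, opened at stopping times such as spikes of $i$. Let $\widehat P$ be the empirical law of the $K$ pairs of counts, and put
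\[
n=\Big\lceil\frac{32(\Lambda+1)}{\tau}\Big\rceil,\qquad
\widehat{\mathcal R}=\frac{4}{n\tau}\log\frac{\widehat P(n,n)\,\widehat P(0,0)}{\widehat P(n,0)\,\widehat P(0,n)},
\]
with $\widehat{\mathcal R}=0$ if one of the four cells is empty. Set $\widehat S=1$ if $\widehat{\mathcal R}>1/2$, set $\widehat S=-1$ if $\widehat{\mathcal R}<-1/2$, and set $\widehat S=0$ otherwise.

\begin{theorem}[Error of the Count Classifier]\label{thm:up}
Under Assumption~\ref{A1}, if $w^{j\to i}w^{i\to j}\ge0$, then for every $\Delta>0$
\[
\PP(\widehat S\ne S)\le8\exp\Big\{-\frac K8\,e^{-2\Lambda}\Big(\frac{\alpha\Delta}{n}\Big)^{2n}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal R=4(n\tau)^{-1}\log Z(n,n)$. If $S=0$, then $\mathcal R=0$. Otherwise we may assume by symmetry that $w^{j\to i}\ne0$. Let $T$ be the number of occurrences of $ji$ in a uniform word with $n$ letters of each kind. Exactly $\binom nk^2$ words have $T=k$, so $T$ is hypergeometric with mean $n/2$.

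If $S=1$, then $W\ge(1+\tau)^T$. Jensen's inequality gives $Z(n,n)\ge(1+\tau)^{n/2}\ge e^{n\tau/4}$, so $\mathcal R\ge1$. If $S=-1$, then $W\le(1-\tau)^T$. The mean of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem~4]{Hoeffding}. Hence $Z(n,n)\le(1-\tau/2)^n$, so $\mathcal R\le-1$.

In each of the four cells, $\pi\ge e^{-\Lambda}(\alpha\Delta/n)^{2n}$, because $\mu_ia_k\ge\alpha$, $\mu_jb_k\ge\alpha$ and $n\ge\alpha\Delta$. By Lemma~\ref{lem:dist} and the strong Markov property, the conditional probability that the next window falls in a given cell lies in $[e^{-\Lambda}\pi,e^\Lambda\pi]$. Comparison with binomial variables and the Chernoff bounds give
\[
\tfrac12e^{-\Lambda}\pi\le\widehat P\le2e^{\Lambda}\pi
\]
in that cell, except with probability at most $2\exp(-Ke^{-\Lambda}\pi/8)$. The cross-ratio of $\pi$ is $Z(n,n)$. Thus, when the bounds hold in all four cells, $|\widehat{\mathcal R}-\mathcal R|\le16(\Lambda+\log2)/(n\tau)<1/2$, and $\widehat S=S$.
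\end{proof}

\section{Exact Concealment and Sample Complexity}\label{sec:low}

The classifier relies on windows with about $C/\tau$ spikes. The next theorem shows that every classifier must do so.

\begin{theorem}[Exact Concealment of a Synapse]\label{thm:low}
Fix $0<\alpha<\beta$ and $\Delta>0$. There is $c_0>0$ such that the following holds for all sufficiently small $\tau$, with $L=\lfloor c_0/\tau\rfloor$. There are two six-neuron networks satisfying Assumptions~\ref{A1} and~\ref{A2} with $d=2$ and $w^{i\to j}=0$, the first with $w^{j\to i}=0$ and the second with $w^{j\to i}>0$, and an initial law for each, such that their count laws satisfy
\[
P^0(n,m)=P^1(n,m)\qquad\text{for all }0\le n,m\le L.
\]
All neurons of both networks have the same rate function, and $u_i(0)=u_j(0)=0$.
\end{theorem}

Consider independent trials, each started from the initial law and each reporting one pair of counts. Let $K^*(\tau)$ be the least number of trials for which some classifier finds the sign of $w^{j\to i}$ with error probability at most $1/4$, for every initial law and every network satisfying Assumption~\ref{A1} with $w^{i\to j}=0$.

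\begin{corollary}[Minimax Number of Trials]\label{cor}
For fixed $\alpha<\beta$, $d\ge2$ and $\Delta>0$,
\[
\log K^*(\tau)=\Theta\big(\tau^{-1}\log\tau^{-1}\big)\qquad\text{as }\tau\to0 .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:up} gives the upper bound. Each count is dominated by a Poisson variable of mean $\beta\Delta$. The laws in Theorem~\ref{thm:low} are therefore at total variation distance at most $2(\beta\Delta)^{L+1}/(L+1)!$. Two error probabilities of at most $1/4$ require the $K$-fold products to be at distance at least $1/2$. Hence $K^*\ge(L+1)!/(4(\beta\Delta)^{L+1})$.
\end{proof}

To prove Theorem~\ref{thm:low}, we write the effect of the synapse on the generating function of the counts as a superposition of products $e^{\zeta x}e^{\zeta'y}$, of total weight $O(\tau L)$. Each factor is then reproduced, up to degree $L$, by a signed mixture of hidden initial states. Finally, the signed mixtures are absorbed into probability laws.

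We choose the unit of time so that $\Delta=1$. Constants $C$ depend only on $\alpha$ and $\beta$ in this unit, and never on $L$ or $\delta$.

\subsection{A Six-Neuron Architecture}

Let $L\ge1$, $M=L+1$ and $\delta<\beta-\alpha$. The integer $J\ge1$ will be fixed in Lemma~\ref{lem:synth}. Every neuron has the rate function
\[
\phi(u)=\alpha\ \ (u\le0),\qquad \phi(u)=\alpha+\delta\ \ (0<u<1),\qquad \phi(u)=\beta\ \ (u\ge1).
\]
A \emph{module} consists of an output $\mathsf o$, a counter $\mathsf k$ and a clock $\mathsf c$, with
\[
w^{\mathsf k\to\mathsf o}=w^{\mathsf o\to\mathsf k}=1,\quad w^{\mathsf c\to\mathsf k}=M,\qquad
u_{\mathsf o}(0)=u_{\mathsf c}(0)=0,\quad u_{\mathsf k}(0)=1-JM-p .
\]
We call $p\in\{0,\dots,M\}$ its \emph{threshold}. Network $0$ consists of two disjoint modules with outputs $i$ and $j$. Network $1$ has in addition the synapse $w^{j\to i}=1/M$. Both satisfy the assumptions with $d=2$. The only random part of the initial state will be the pair of thresholds.

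As long as neither output has fired more than $L$ times, the dynamics obeys the following rules.
\begin{enumerate}
\item The clock fires at rate $\alpha$.
\item Before its first spike, the counter has rate $\beta$ if $N^{\mathsf c}>J$, or if $N^{\mathsf c}=J$ and $N^{\mathsf o}\ge p$. After its first spike, it has rate $\beta$ if it has received an input since it last fired. In all other cases it has rate $\alpha$.
\item The output is \emph{charged} if its counter has fired since its last reset, where time $0$ counts as a reset. A charged output has rate $\beta$ and an uncharged one has rate $\alpha$. In network $1$ there is one exception: an uncharged $i$ has rate $\alpha+\delta$ if $j$ has fired since the last reset of $i$.
\end{enumerate}
From now on we let these rules apply at all times and for all $p\in\{0,1,\dots,\infty\}$. This does not change the probabilities of counts in $\{0,\dots,L\}^2$, and for those probabilities all thresholds $p\ge M$ are equivalent.

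For an isolated module with threshold $p$, let $G_p(x)=\EE\,(x/\alpha)^{N^{\mathsf o}(0,1]}$. For a complex measure $\sigma$ on $\{0,\dots,M\}$, let $G_\sigma=\sum_p\sigma(p)G_p$. For $\sigma$ on $\{0,\dots,M\}^2$, define in the same way the joint generating functions $G^0_\sigma(x,y)$ and $G^1_\sigma(x,y)$ of the two networks. Thus
\[
G^0_{\sigma\otimes\sigma'}(x,y)=G_\sigma(x)\,G_{\sigma'}(y).
\]
We write $\equiv$ for equality of all coefficients of degree at most $L$ in each variable, and $[p]$ for the unit mass at $p$.

Suppose that some jumps of a finite Markov chain are marked as spikes. Write its generator as $A+\alpha D$, where $\alpha D$ holds the rates of the marked jumps. Weighting each spike by $x/\alpha$ gives the semigroup $e^{t(A+xD)}$, which has the expansion
\begin{equation}\label{dyson}
e^{t(A+xD)}=\sum_{k\ge0}\int_{t_0+\dots+t_k=t}e^{t_0xD}A\,e^{t_1xD}\cdots A\,e^{t_kxD}\,dt_1\cdots dt_k .
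\end{equation}
Matrices carry the operator norm induced by the supremum norm.

\begin{lemma}[Geometric Thresholds]\label{lem:geo}
Let $q\in[0,1]$, and let the threshold satisfy $\PP(p\ge n)=q^n$ for all $n\ge1$. Then the module can be described by a finite Markov chain with $\|A\|,\|D\|\le C$ such that, for $t\le1$,
\[
e^{t(A+xD)}=\int_{[0,t]}e^{rx}\,\mathsf M_t(dr),
\]
where $\mathsf M_t$ is a matrix-valued measure of total variation at most $C$.
\end{lemma}

\begin{proof}
The state records $N^{\mathsf c}\wedge(J+1)$, whether the output is charged, whether the counter has fired, whether it has had an input since it last fired, and the bit $\one\{N^{\mathsf o}\ge p\}$. At each output spike, a zero bit stays zero with probability $q$. All jump rates are bounded in terms of $\beta$.

Thus $D=q\Pi_0+(1-q)\Pi_1$, where $\Pi_0$ describes a spike that leaves the bit unchanged and $\Pi_1$ a spike that sets it to one. Just after a spike the output has rate $\alpha$, and a second spike can change only the bit. Therefore $\Pi_0^2=\Pi_0$ and $\Pi_0\Pi_1=\Pi_1\Pi_0=\Pi_1^2=\Pi_1$. It follows that
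\[
e^{txD}=(\Id-\Pi_0)+e^{qtx}(\Pi_0-\Pi_1)+e^{tx}\Pi_1 .
\]
Since $\|\Pi_0\|,\|\Pi_1\|\le\rho$, the $k$-th term of \eqref{dyson} is represented by a measure on $[0,t]$ of total variation at most $C^{k+1}/k!$.
\end{proof}

\subsection{Auxiliary Norms}

Let $\gamma_q$ be the law of $p\wedge M$ for the threshold of Lemma~\ref{lem:geo}. Thus $\gamma_q(p)=(1-q)q^p$ for $p\le L$, while $\gamma_0=[0]$ and $\gamma_1=[M]$. We let $q$ range over the finite set
\[
\mathcal Q=\{0,1\}\cup\{e^{-b/(2L)}:b=1,\dots,L\}.
\]
For a complex measure $\sigma$ on $\{0,\dots,M\}$, let $\|\sigma\|_*$ be the least value of $\sum_q\lambda_q$ over all $\lambda_q\ge0$ such that $|\sigma|\le\sum_q\lambda_q\gamma_q$. On $\{0,\dots,M\}^2$, use the products $\gamma_q\otimes\gamma_{q'}$ instead. These are norms, and $\|\sigma\otimes\sigma'\|_*\le\|\sigma\|_*\|\sigma'\|_*$.

For $t\in[0,1]$ put $\ell(t)=1-t+t/L$, so that $\max(1-t,1/L)\le\ell(t)\le1$. Define
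\[
\Gamma=\bigcup_{t\in[0,1]}\{\zeta\in\mathbb C:|\zeta-t|\le\ell(t)/4\},\qquad
\Gamma'=\bigcup_{t\in[0,1]}\{\zeta\in\mathbb C:|\zeta-t|\le\ell(t)/2\}.
\]
Each set is the convex hull of two closed discs and contains $[0,1]$. For a sequence $\psi=(\psi(n))_{n\ge0}$, let $\|\psi\|_\Gamma$ be the infimum of the total variations of complex measures $\eta$ on $\Gamma$ such that $\psi(n)=\int\zeta^n\eta(d\zeta)$ for all $n$. Define $\|\psi\|_{\Gamma'}$ likewise. The sequences of finite norm form a Banach space, since it is a quotient of the space of measures by a closed subspace. For $\theta\in[0,1]$ set
\[
B_\theta\psi(n)=\sum_{p=0}^n\binom np\theta^p(1-\theta)^{n-p}\psi(p),\qquad
\nabla\psi(n)=(n+J+1)\psi(n)-n\psi(n-1).
\]
Here and below, terms with the factor $n$ vanish at $n=0$. The map $\nabla$ is injective.

\begin{lemma}[Operator Bounds]\label{lem:ops}
Let $t,\theta\in[0,1]$.
\begin{enumerate}
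\item Multiplication by $t^n$ and the map $B_\theta$ are contractions for both sequence norms.
\item The map $\psi(n)\mapsto(1-t)\,n\,t^{n-1}\psi(n-1)$ has norm at most $2$ for $\|\cdot\|_{\Gamma'}$.
\item $\|\nabla\psi\|_{\Gamma'}\le(J+6)\|\psi\|_\Gamma$.
\item $\big\|\sum_{p=0}^L\psi(p)([p]-[p+1])\big\|_*\le C\|\psi\|_{\Gamma'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to treat $\psi(n)=\zeta^n$ and integrate. In the first item, $\zeta$ is replaced by $t\zeta$ or by $1-\theta+\theta\zeta$, and the domains are convex.

By Cauchy's formula, $n\zeta^{n-1}$ is the mean of $(\zeta+z)^n/z$ over the circle $|z|=\varepsilon$. Its $\Gamma'$-norm is thus at most $1/\varepsilon$ whenever the disc of radius $\varepsilon$ about $\zeta$ lies in $\Gamma'$. For the second item, apply this at the point $t\zeta$ with $\varepsilon=(1-t)/2$. This is allowed because $\Gamma'$ is convex and contains $\{|z|\le1/2\}$.

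For the third item, $\nabla\psi(n)=(J+1)\zeta^n+(\zeta-1)n\zeta^{n-1}$. If $|\zeta-t|\le\ell(t)/4$, then $|\zeta-1|\le5\ell(t)/4$, and we may take $\varepsilon=\ell(t)/4$.

For the last item, let $|\zeta-t|\le\ell/2$ with $\ell=\ell(t)$. Then $|\zeta-1|\le3\ell/2$ and $|\zeta|\le1-\ell/2+1/L$, so $|\zeta|^p\le e^{1-p\ell/2}$ for $p\le L$. The measure has bounded masses at $0$ and at $M$. Its mass at $1\le p\le L$ is $(\zeta-1)\zeta^{p-1}$, of modulus at most $C\ell e^{-p\ell/2}$. The number $q=e^{-\lfloor\ell L\rfloor/(2L)}\in\mathcal Q$ satisfies $q\ge e^{-\ell/2}$ and $1-q\ge\ell/8$. Hence this modulus is at most $C\gamma_q(p)$.
\end{proof}

\subsection{The Response of One Module}

\begin{lemma}[Adjacent Thresholds]\label{lem:pulse}
There is a smooth function $\omega$ on $\mathbb R^2$, depending only on $\alpha$ and $\beta$, such that $\omega(1,0)\ne0$ and, for all finite $p$,
\[
G_p(x)-G_{p+1}(x)=(x-\alpha)\,\frac{\alpha^J}{J!}\iint_{s,r\ge0,\ s+r\le1}s^J\,\frac{(sx)^p}{p!}\,e^{rx}\,\omega(s,r)\,ds\,dr .
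\]
\end{lemma}

\begin{proof}
The two dynamics differ in a single state, in which the counter has not fired, $N^{\mathsf c}=J$ and $N^{\mathsf o}=p$. There the counter has rate $\beta$ under threshold $p$ and rate $\alpha$ under threshold $p+1$. Under threshold $p+1$, all three neurons have rate $\alpha$ on every path leading to this state. Its weight at time $s$ is therefore $e^{-3\alpha s}(\alpha s)^J(sx)^p/(J!\,p!)$.

Under threshold $p$, the evolution from this state onward is a four-state chain that does not depend on $J$, $p$ or $L$. The chain records whether the output is charged and whether the counter has rate $\alpha$ or $\beta$. Let $e_0=(\text{uncharged},\beta)$ and $e_1=(\text{charged},\alpha)$, and write $\langle f\rangle=f(e_1)-f(e_0)$. Duhamel's formula, with threshold $p+1$ before time $s$ and threshold $p$ after it, gives
\begin{equation}\label{duhamel}
G_p-G_{p+1}=(\beta-\alpha)\int_0^1e^{-3\alpha s}\frac{(\alpha s)^J}{J!}\frac{(sx)^p}{p!}\,\big\langle e^{(1-s)(A+xD)}\one\big\rangle\,ds,
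\end{equation}
where $A$ and $D$ belong to the four-state chain. Since $(A+xD)\one=(x-\alpha)D\one$,
\begin{equation}\label{factor}
\big\langle e^{t(A+xD)}\one\big\rangle=(x-\alpha)\int_0^t\big\langle e^{v(A+xD)}D\one\big\rangle\,dv .
\end{equation}

Every output spike leads to $e_0$, where the output has rate $\alpha$. Hence $D^2=D$ and $e^{txD}=e^{tx}D+(\Id-D)$. Insert this in \eqref{dyson} at time $v$ and multiply by $D$ on the right. A product with $k+1$ factors $e^{tx}D$ and $l+1$ factors $\Id-D$ integrates to a constant matrix times
\[
\int_0^ve^{rx}\frac{r^k(v-r)^l}{k!\,l!}\,dr .
\]
The sum of the norms of these matrices is at most $C^{k+l+1}$. Products made only of factors $\Id-D$ vanish. Products made only of factors $e^{tx}D$ sum to $e^{vx}U(v)$, with $U(v)=e^{vDAD}D$. Thus
\[
e^{v(A+xD)}D=e^{vx}U(v)+\int_0^ve^{rx}\,V(r,v-r)\,dr
\]
for an entire matrix function $V$. Substituting in \eqref{factor} and \eqref{duhamel} proves the formula with
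\[
\omega(s,r)=(\beta-\alpha)e^{-3\alpha s}\Big\langle U(r)\one+\int_0^{1-s-r}V(r,v)\one\,dv\Big\rangle .
\]
Finally, $\langle U(0)\one\rangle=\langle D\one\rangle=\rho-1\ne0$.
\end{proof}

The factor $s^J$ is contributed by the clock. It concentrates the integral near the end of the window, which allows the following inversion uniformly in $L$.

\begin{lemma}[Synthesis of Exponentials]\label{lem:synth}
One can choose $J$, depending only on $\alpha$ and $\beta$, so that the following holds. For every $\zeta\in\Gamma$ there is a complex measure $\sigma_\zeta$ on $\{0,\dots,M\}$, continuous in $\zeta$ and of total mass $e^{\alpha\zeta}$, such that
\[
G_{\sigma_\zeta}(x)\equiv e^{\zeta x}\qquad\text{and}\qquad\|\sigma_\zeta\|_*\le C .
\]
\end{lemma}

\begin{proof}
\textbf{Reduction to an equation for sequences.} In Lemma~\ref{lem:pulse} substitute $s=t\theta$ and $r=t(1-\theta)$, and put $f(t,\theta)=\omega(t\theta,t(1-\theta))$. For any sequence $\psi$ we obtain
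\begin{equation}\label{T}
\sum_{p=0}^L\psi(p)(G_p-G_{p+1})\equiv(x-\alpha)\frac{\alpha^J}{J!}\sum_{n\ge0}\frac{\mathcal T\psi(n)}{n+J+2}\,\frac{x^n}{n!},
\end{equation}
where $\mathcal T\psi(n)=\int_0^1\theta^J\omega_n(\theta)B_\theta\psi(n)\,d\theta$ and
\begin{equation}\label{omegan}
\omega_n(\theta)=(n+J+2)\int_0^1t^{n+J+1}f(t,\theta)\,dt=f(1,\theta)-\int_0^1t^{n+J+2}\,\partial_tf(t,\theta)\,dt .
\end{equation}

\medskip\noindent\textbf{Inversion of $\mathcal T$.} The identity $\theta\,\partial_\theta B_\theta\psi(n)=n\big(B_\theta\psi(n)-B_\theta\psi(n-1)\big)$ shows that $\theta^J\nabla B_\theta\psi=\partial_\theta(\theta^{J+1}B_\theta\psi)$. Integrating by parts in $\theta$, and using \eqref{omegan} for $\omega_n-\omega_{n-1}$, we find
\begin{align*}
\nabla\mathcal T\psi(n)={}&\omega_n(1)\,\psi(n)-\int_0^1\theta^{J+1}\omega_n'(\theta)\,B_\theta\psi(n)\,d\theta\\
&+\int_0^1\!\!\int_0^1\theta^Jt^{J+2}\,\partial_tf(t,\theta)\,(1-t)\,n\,t^{n-1}B_\theta\psi(n-1)\,dt\,d\theta .
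\end{align*}
We estimate these operators in $\|\cdot\|_{\Gamma'}$, with constants independent of $J$. By \eqref{omegan} and Lemma~\ref{lem:ops}(1), multiplication by $\omega_n(1)-\omega(1,0)$ has norm at most $C/J$, and multiplication by $\omega'_n(\theta)$ has norm at most $C$. The second term therefore has norm at most $C/J$. So does the third, by Lemma~\ref{lem:ops}(2). Hence
\[
\|\nabla\mathcal T-\omega(1,0)\,\Id\|\le C/J .
\]
Fix $J$ so that this is at most $|\omega(1,0)|/2$. Then $\nabla\mathcal T$ is invertible by a Neumann series. If $\|g\|_\Gamma<\infty$, the sequence $\psi=(\nabla\mathcal T)^{-1}\nabla g$ satisfies
\begin{equation}\label{solve}
\mathcal T\psi=g,\qquad\|\psi\|_{\Gamma'}\le C\|g\|_\Gamma ,
\end{equation}
by the injectivity of $\nabla$ and Lemma~\ref{lem:ops}(3). All these operators are lower triangular, so $\psi(0),\dots,\psi(L)$ are fixed linear functions of $g(0),\dots,g(L)$.

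\medskip\noindent\textbf{Choice of the target.} Lemma~\ref{lem:geo} with $q=1$ gives $G_\infty(x)=\int_{[0,1]}e^{zx}\eta_0(dz)$, where $\eta_0$ has total variation at most $C$. Let $\eta=[\zeta]-e^{\alpha\zeta}\eta_0$, a measure on $\Gamma$. Since $G_\infty(\alpha)=1$, we have $\int e^{\alpha z}\eta(dz)=0$. Therefore
\[
e^{\zeta x}-e^{\alpha\zeta}G_\infty(x)=\int(e^{zx}-e^{\alpha z})\,\eta(dz)=(x-\alpha)\int\!\!\int_0^1z\,e^{(1-t)\alpha z}e^{tzx}\,dt\,\eta(dz).
\]
This equals the right side of \eqref{T} when $\mathcal T\psi=g$, where
\[
g(n)=\frac{J!}{\alpha^J}\,(n+J+2)\int\!\!\int_0^1z\,e^{(1-t)\alpha z}(tz)^n\,dt\,\eta(dz).
\]
The factor growing with $n$ is removed by the identity
\[
(n+1)\int_0^1t^ne^{(1-t)\alpha z}dt=1+\alpha z\int_0^1t^{n+1}e^{(1-t)\alpha z}dt .
\]
As $tz\in\Gamma$, this gives $\|g\|_\Gamma\le C$. Take $\psi$ from \eqref{solve} and set
\[
\sigma_\zeta=e^{\alpha\zeta}[M]+\sum_{p=0}^L\psi(p)\big([p]-[p+1]\big).
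\]
Its mass is $e^{\alpha\zeta}$, and $G_{\sigma_\zeta}\equiv e^{\zeta x}$ because $G_M\equiv G_\infty$. Lemma~\ref{lem:ops}(4) bounds its norm. It is continuous in $\zeta$ because each $g(n)$ is.
\end{proof}

\subsection{The Effect of the Synapse}

\begin{lemma}[Decomposition into Products]\label{lem:prod}
There is $c_1>0$, depending only on $\alpha$ and $\beta$, such that the following holds if $\delta L\le c_1$. For each $\gamma=\gamma_q\otimes\gamma_{q'}$ there is a complex measure $\eta$ on $\Gamma^2$, of total variation at most $C\delta L$, such that
\[
G^1_\gamma-G^0_\gamma\equiv\int e^{\zeta x+\zeta'y}\,\eta(d\zeta,d\zeta'),\qquad\int e^{\alpha(\zeta+\zeta')}\,\eta(d\zeta,d\zeta')=0 .
\]
\end{lemma}

\begin{proof}
Use untruncated geometric thresholds, and work on the product of the two state spaces of Lemma~\ref{lem:geo}. Let $D$ and $D'$ be the spike matrices of $i$ and $j$, and let $A$ be the sum of the two remaining matrices. Network $0$ has the weighted semigroup $E_t=e^{t(A+xD+yD')}$. By Lemma~\ref{lem:geo}, for $t\le1$ this is the integral of $e^{rx+r'y}$ against a matrix-valued measure on $[0,t]^2$ of total variation at most $C$.

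For network $1$, add a bit that records whether $j$ has fired since the last reset of $i$. Let $f_0(t)$ and $f_1(t)$ be the vectors of generating functions of the counts in $(0,t]$ when this bit starts at $0$ and at $1$. Let $\chi$ be multiplication by the indicator that $i$ is uncharged. The backward equations are
\[
\dot f_0=(A+xD)f_0+yD'f_1,\qquad
\dot f_1=(A-\delta\chi+yD')f_1+x\Big(D+\frac\delta\alpha\chi D\Big)f_0,
\]
with $f_0(0)=f_1(0)=\one$. In terms of $h=f_1-f_0$ they become
\[
\dot f_0=(A+xD+yD')f_0+yD'h,\qquad\dot h=(A-\delta\chi)h+\delta\chi\Big(\frac x\alpha D-\Id\Big)f_0 .
\]
Solving for $h$ gives the Volterra equation
\[
f_0(t)=E_t\one+\delta\iint_{s,v\ge0,\ s+v\le t}E_sF_v\,f_0(t-s-v)\,ds\,dv,\qquad F_v=yD'e^{v(A-\delta\chi)}\chi\Big(\frac x\alpha D-\Id\Big).
\]
By iteration,
\begin{equation}\label{series}
f_0(1)-E_1\one=\sum_{k\ge1}\delta^k\int E_{s_1}F_{v_1}\cdots E_{s_k}F_{v_k}E_{s_0}\one\ \prod_{l=1}^kds_l\,dv_l,
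\end{equation}
where $s_0=1-\sum_{l=1}^k(s_l+v_l)$ and all the variables are non-negative.

For $v\le1$, the matrix $F_v$ is a combination of $xy$ and $y$ with bounded matrix coefficients. In the $k$-th term of \eqref{series}, write the factor $x$ of $F_{v_l}$ as the mean of $e^{zx}/z$ over the circle
\[
|z|=\varepsilon_l:=\frac18\Big(v_l+\frac1{kL}\Big),
\]
and treat the factor $y$ in the same way. Since $\varepsilon_l\le1$, the integrand becomes a superposition of functions $e^{\zeta x+\zeta'y}$ of total variation at most $C^{k+1}\prod_l\varepsilon_l^{-2}$.

The exponents have the form $\zeta=t+\sum_lz_l$, with $0\le t\le1-\sum_lv_l$ and $|z_l|\le\varepsilon_l$. Hence
\[
|\zeta-t|\le\tfrac18(1-t+1/L)\le\ell(t)/4,
\]
so $\zeta\in\Gamma$. Likewise $\zeta'\in\Gamma$.

Now $\int_0^\infty\varepsilon_l^{-2}dv_l=64kL$, and the variables $s_1,\dots,s_k$ range over a set of volume at most $1/k!$. The $k$-th term thus has total variation at most
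\[
C\,(C\delta kL)^k/k!\le C\,(Ce\,\delta L)^k .
\]
For small $c_1$ these bounds sum to at most $C\delta L$. Averaging over the initial state gives $\eta$. The second identity holds because both generating functions equal $1$ at $x=y=\alpha$.
\end{proof}

\subsection{Construction of the Initial Laws}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Suppose $\delta L\le c_1$, and let $\gamma$ range over the finitely many laws $\gamma_q\otimes\gamma_{q'}$ with $q,q'\in\mathcal Q$. With $\eta$ from Lemma~\ref{lem:prod}, put
\[
\sigma^\gamma=\operatorname{Re}\int\sigma_\zeta\otimes\sigma_{\zeta'}\ \eta(d\zeta,d\zeta').
\]
By Lemmas~\ref{lem:synth} and~\ref{lem:prod}, this signed measure has total mass zero, and
\[
G^0_{\gamma+\sigma^\gamma}\equiv G^1_\gamma,\qquad\|\sigma^\gamma\|_*\le C\delta L .
\]
Taking the real part is harmless, because the generating functions have real coefficients. Choose $c_0$ so small that $L=\lfloor c_0/\tau\rfloor$ satisfies $\delta L\le c_1$ and $C\delta L\le1$. By the definition of $\|\cdot\|_*$, there is a stochastic matrix $\kappa$ such that
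\[
|\sigma^\gamma|\le\sum_{\gamma'}\kappa(\gamma,\gamma')\,\gamma'\qquad\text{for every }\gamma .
\]
Let $\lambda$ be a stationary probability vector of $\kappa$, and define
\[
\nu^1=\sum_\gamma\lambda(\gamma)\,\gamma,\qquad\nu^0=\nu^1+\sum_\gamma\lambda(\gamma)\,\sigma^\gamma .
\]
Stationarity gives $\sum_\gamma\lambda(\gamma)|\sigma^\gamma|\le\nu^1$. Hence $\nu^0$ is non-negative, and both measures are probability laws on pairs of thresholds. By linearity $G^0_{\nu^0}\equiv G^1_{\nu^1}$, which is the claim.
\end{proof}

\section{Conclusions}\label{sec:concl}

In the Galves-Löcherbach model, short windows make pairwise inference affordable, but identification does not require them. At every fixed width we have shown the following.
\begin{enumerate}
\item \textbf{Identification.} Spike counts in two consecutive windows determine the microscopic gain in both directions, whatever the hidden network. One window suffices for pairs that are not reciprocal.
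\item \textbf{Critical Count.} In the worst case, a synapse of relative strength $\tau$ first affects the count law at counts of order $1/\tau$.
\item \textbf{Sample Complexity.} Classification from single-window trials takes $\exp\{\Theta(\tau^{-1}\log\tau^{-1})\}$ trials, and a four-cell cross-ratio attains this order in the exponent.
\end{enumerate}

Three questions remain open. We do not know whether Assumption~\ref{A2} can be removed from Theorem~\ref{thm:id}. For reciprocal synapses of opposite signs we have proved identifiability but no finite-sample bound. Finally, the lower bound concerns independent trials with an unknown initial law. It does not cover the full sequence of counts in a stationary recording, where the dependence between successive windows may reduce the cost.

\end{document}
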